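# A No-Regret Algorithm with Half the Memory Against an Adaptive Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory a learner with $N$ actions needs to achieve average regret $\epsilon$ against an opponent who sees all of its past actions. For fixed $N$, the best existing algorithm (Lu and Lu, 2011) uses $\widetilde O(\epsilon^{-(N-1)})$ memory states, and this exponent is optimal if the state is updated deterministically. We present Exponential Weights with Hidden Counters (EW-HC), which updates its state randomly, needs only bandit feedback, and uses $\widetilde O(\epsilon^{-(N+1)/2})$ states. We also prove that every learner needs $\Omega(\epsilon^{-(N-1)/2})$ states, even with full feedback and a free clock. Hence the optimal memory is $(\frac12+o(1))N\log_2(1/\epsilon)$ bits when $N\to\infty$ and $\epsilon=N^{-\omega(1)}$. For regret $\widetilde O(\sqrt T)$ over $T$ rounds, we show that $(N/4+O(1))\log_2T$ bits are necessary and sufficient.

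## 1 INTRODUCTION

Exponential weights (Freund and Schapire, 1997; Auer et al., 2002) competes with the best of $N$ actions against any opponent. It keeps one number per action, and a smaller regret requires these numbers to be stored more precisely. The basic question about this cost is how many distinct memory states a learner must have for its long-run average regret to be at most $\epsilon$.

A simple argument suggests the answer $\epsilon^{-(N-1)}$. The opponent can play a zero-sum game whose unique maximin strategy is any given point of the simplex. The learner must then approximate that point to accuracy $\epsilon$, and each state supplies only one mixed action. This argument is valid whenever the opponent can work out the learner's state.

We consider the standard adaptive opponent, who knows the algorithm, has unlimited memory, and sees every past action, but does not see the learner's coins. It is not evident that secret coins help against such an opponent. A state that changes slowly can be inferred from the actions, while a state that is randomized quickly loses what was learned.

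We show that they do help, and we determine by how much. Our algorithm, *Exponential Weights with Hidden Counters* (EW-HC), stores its weights only to accuracy about $\sqrt\epsilon$. It corrects them with a counter attached to one secret action. Together with our lower bound, this places the optimal exponent of $1/\epsilon$ between $(N-1)/2$ and $(N+1)/2$. To first order, secret coins therefore save exactly half of the memory bits. The exact exponent for a fixed $N$ remains open.

### Related Literature

Learning with finitely many states goes back to Hellman and Cover (1970) and Leighton and Rivest (1986); see Berg et al. (2023) for a survey. Meron and Feder (2004) and Dar and Feder (2011) study finite-state prediction of a scalar individual sequence. Lehrer and Solan (2009) study approachability by strategies with bounded memory.

**Experts with small space.** A recent line of work asks whether memory sublinear in $N$ is possible (Srinivas et al., 2022; Peng and Zhang, 2023; Woodruff et al., 2023). Peng and Rubinstein (2023) show that roughly $\sqrt N$ bits are necessary and sufficient for sublinear regret against an adaptive opponent. Their bounds hide polylogarithmic factors in the number of bits, so they do not determine the exponent studied here. Peng and Zhang (2023) use unknown zero-sum games to prove a lower bound against an opponent who sees the mixed action. Our lower bound uses such games too, but our opponent sees only the realized actions. Protecting an algorithm's coins by limiting what its outputs reveal is an idea from robust streaming (Hassidim et al., 2020).

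**Comparison with Lu and Lu (2011).** This is the closest earlier work. With $v^{N-1}$ states, their algorithm has regret $O(v+(T/v)\ln(vN))$, and they give a nearly matching lower bound for deterministic state updates. Our results differ in three ways.

- With $K$ states, their average regret is $\widetilde O(K^{-1/(N-1)})$. Ours is $\widetilde O(K^{-2/(N+1)})$, which is polynomially smaller for every $N\ge4$.
- Their algorithm observes the whole payoff vector. Ours observes only the payoff of the action it plays.
- Our lower bound allows randomized, hidden and time-varying state updates.

## 2 PRELIMINARIES

There are $N\ge2$ actions. In round $t$ the learner chooses $a_t\in[N]$, and the opponent simultaneously chooses a gain vector $g_t\in[0,1]^N$. The opponent's choice is any randomized function of the history $h_t=(a_1,g_1,\dots,a_{t-1},g_{t-1})$. The learner then observes $g_t$ (*full feedback*) or only $g_t(a_t)$ (*bandit feedback*).

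A *$K$-state learner* has a state $s_t\in[K]$, where $s_1$ may be random. It draws $a_t\sim\pi(\cdot\mid s_t)$, and then draws $s_{t+1}$ from a distribution determined by $s_t$, $a_t$ and the feedback. As usual for finite-state machines, only what is carried between rounds counts as memory, namely $\log_2K$ bits. The learner has a *free clock* if its rules may depend on $t$. Our algorithms do not use a free clock.

The regret is
$$R_T:=\sup_{\text{opponents}}\ \max_{i\in[N]}\ \mathbb E\sum_{t=1}^T\big(g_t(i)-g_t(a_t)\big).$$
Let $K^*(N,\epsilon)$ be the least number of states of a learner with $\limsup_T R_T/T\le\epsilon$. Our bounds on $K^*$ hold for either feedback model, with or without a free clock.

We write $\Delta_N$ for the probability simplex and $\mathbf e_j$ for the $j$th unit vector. The notation $\widetilde O$ hides logarithmic factors and factors that depend only on $N$.

**Visible State.** If the initial state and the updates are deterministic, then $s_t$ is a function of $h_t$. The opponent then knows the current mixed action, and $R_T\le\epsilon T$ forces $K\ge(8e\epsilon)^{-(N-1)}$. Remark 4.2 gives a proof of this known barrier in our model.

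**Hidden State.** With randomized updates, the opponent can compute only a posterior distribution over $s_t$. This is the case we study.

## 3 EXPONENTIAL WEIGHTS WITH HIDDEN COUNTERS

The algorithm has an integer resolution $m\ge2$ and an amplitude $A\ge6N^3$. Set
$$\ell=\lceil4\ln m\rceil,\qquad M=8A\ell,\qquad\lambda=M^2/m^2 .$$
We always assume $m\ge2M$. Then $\lambda\le1/4$ and $\ell\ge16$.

The long-term memory is a vector in $\mathcal C=\{c\in[m]^N:\max_jc_j=m\}$. For $c\in\mathcal C$, define
$$n=\sum_jc_j^2\in[m^2,Nm^2],\qquad p_j=\frac{c_j^2}n,\qquad k_j=\Big\lfloor\frac{c_j}M\Big\rfloor .$$

The operation $\mathrm{Update}(c,j,\theta)$ takes an exponential-weights step and rounds back to $\mathcal C$. It forms weights $w_i\propto c_i^2e^{\theta\mathbb 1(i=j)}$, scaled so that $\max_iw_i=m^2$. If $w_i\le1$, it sets $c_i'=1$. Otherwise it draws $c_i'\in\{\lfloor\sqrt{w_i}\rfloor,\lceil\sqrt{w_i}\rceil\}$ so that $\mathbb E[2\ln c_i']=\ln w_i$. It returns $c'\in\mathcal C$.

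EW-HC runs in episodes, during which $c$ is frozen. Each episode has two secret actions $I$ and $J$, each with a saturating counter that estimates how well the action is doing relative to $p$. The counter of $I$ perturbs the mixed action. The counter of $J$ is used only at the end of the episode, to update $c$.

---

**Algorithm 1: EW-HC**

**Input:** $m$, $A$. **Initialization:** $c\gets(m,\dots,m)$.

At the start of each episode, draw $I,J$ independently and uniformly from $[N]$, and set $z(I)=z(J)=0$. In each round of the episode:

1. Let $\pi=p+\frac{AMz(I)}n(\mathbf e_I-p)$. Play $a\sim\pi$ and observe $g(a)$.
2. Independently draw $b\sim p$ and $x\sim\mathrm{Bernoulli}\big(\frac{p_ag(a)}{2\pi_a}\big)$. Let $u=x(\mathbf e_a-\mathbf e_b)$.
3. For each $j\in\{I,J\}$, clip $z(j)+u(j)$ to $[-k_j,k_j]$ and store the result in $z(j)$. The *overflow* $o(j)$ is the unclipped value minus the clipped value.
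4. With probability $\lambda$, end the episode. In that case let $Y=o(J)+\lambda z(J)$, and with probability $\frac{n|Y|}{2Nm^2c_J}$ set $c\gets\mathrm{Update}(c,J,\operatorname{sgn}(Y)/c_J)$.

---

To check that the algorithm is well defined, put $\beta=AMz(I)/n$. Then $|\beta|\le Ac_I/n$, and $\beta=0$ unless $c_I\ge M$. Hence $|\beta|/p_I\le A/M$ and $\beta^2/p_I\le A^2/n$, which gives
$$|\pi_a-p_a|\le\frac{p_a}{8\ell}\quad\text{for all }a,\qquad\sum_a\frac{(\pi_a-p_a)^2}{p_a}\le\frac{A^2}{m^2}.\tag{1}$$
So steps 1 and 2 use valid probabilities. Step 4 does as well, because $|Y|\le1+\lambda m/M\le2$.

**Theorem 3.1.** *Let $A=6N^3$ and $\epsilon_m=864N^6\ell/m^2$. Algorithm 1 uses bandit feedback, has at most $m^{N+1}$ states, and satisfies*
$$R_T\le\epsilon_mT+m^4\qquad\text{for all }T.$$
*Moreover, against every opponent, $\limsup_T\frac1T\max_i\sum_{t\le T}(g_t(i)-g_t(a_t))\le\epsilon_m$ almost surely.*

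**Theorem 3.2.** *Suppose a $K$-state learner, possibly with full feedback and a free clock, has $R_T\le\epsilon T$ for some $T\ge\sqrt N/\epsilon$. Then*
$$K\ge\big(e^{15}\sqrt N\,\epsilon\big)^{-(N-1)/2}.$$

Take $m$ to be a large constant multiple of $N^3\ln(N/\epsilon)/\sqrt\epsilon$. The two theorems then give, for an absolute constant $C$ and all $\epsilon\in(0,1)$,
$$\big(e^{15}\sqrt N\,\epsilon\big)^{-(N-1)/2}\le K^*(N,\epsilon)\le\Big(\frac{CN^6\ln^2(N/\epsilon)}{\epsilon}\Big)^{(N+1)/2}.$$
In particular, $\log_2K^*=(\frac12+o(1))N\log_2(1/\epsilon)$ when $N\to\infty$ and $\ln(1/\epsilon)/\ln N\to\infty$.

The additive term $m^4$ in Theorem 3.1 is too large to give $\sqrt T$ regret. A variant with a few more counters removes this limitation.

**Theorem 3.3.** *For every $N$ and all sufficiently large $T$, there is a learner with bandit feedback, at most $\lceil T^{1/4}\rceil^{N+21}$ states, and $R_T=O(N^{11}\sqrt T\ln^5T)$.*

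By Theorem 3.2, regret $\widetilde O(\sqrt T)$ requires $T^{(N-1)/4-o(1)}$ states. The optimal memory at this rate is thus $(N/4+O(1))\log_2T$ bits. Deterministic updates require $((N-1)/2-o(1))\log_2T$ bits.

## 4 ANALYSIS

An opponent who learns $p$ can exploit its coarse grid to cause regret of order $1/m$ per round, whereas our target is about $1/m^2$. We show that the excess is proportional to the number of counter overflows. We then show that the perturbation earns a profit proportional to the same number.

The difficulty is that only overflows of the secret action $I$ are profitable, and the opponent learns about $I$ from the play. Lemma 4.3 shows that an episode is too short for the opponent to avoid that action.

### 4.1 Proof of Theorem 3.1

The state is $(c,I,J,z(I),z(J))$. It takes at most $Nm^{N-1}\cdot N^2\cdot(3m/M)^2\le m^{N+1}$ values.

Fix an action $i$ and an opponent. By conditioning on the opponent's coins, we may assume that it is deterministic. Consider one episode, condition on everything that happened before its $I$ and $J$ were drawn, and number its rounds $t=1,\dots,\tau$. Until we sum over episodes, $\mathbb E$ denotes this conditional expectation, and $\mathbb E_j$ conditions also on $I=j$. Let $p'$ be the value of $p$ in the next episode.

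Imagine that steps 1–3 continue forever, and call $\omega=(a_t,b_t,x_t)_{t\ge1}$ the *record*. The actual episode consists of its first $\tau$ rounds. From the record, define counters $z_t(j)$ (before round $t$) and overflows $o_t(j)$ for **all** actions $j$, although the learner stores only two counters. Both $g_t$ and $z_t$ are functions of the first $t-1$ entries of $\omega$. The index $J$ is independent of $(I,\omega)$.

The episode length has the following property.

> **(S)** There is a seed, independent of $(I,J,\omega)$, such that the event $\{\tau\ge t\}$ is determined by the seed and the first $t-1$ entries of $\omega$. Also $1\le\tau\le\bar\tau$, where $\bar\tau$ is a function of the seed with $\mathbb E[\bar\tau(1+\lambda/4)^{\bar\tau}]\le2/\lambda$.

Indeed, take the seed to be the geometric variable $\tau=\bar\tau$. With $y=1+\lambda/4$, the expectation equals $\lambda y/(1-(1-\lambda)y)^2\le17/(9\lambda)$.

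Let $r_t(j)=g_t(j)-\langle p,g_t\rangle$. Given $I$ and the past, step 2 gives
$$\mathbb P(a_t=a,x_t=1)=\tfrac12p_ag_t(a),\qquad\mathbb P(a_t=a,x_t=0)=\pi_a-\tfrac12p_ag_t(a)\ge\tfrac38p_a.\tag{2}$$
Therefore, for every value of $I$,
$$\mathbb E[u_t(j)\mid I,\text{past}]=\tfrac12p_jr_t(j),\qquad\mathbb E\big[|u_t(j)|\ \big|\ I,\text{past}\big]\le p_j.\tag{3}$$
Define
$$S_j=\sum_{t\le\tau}u_t(j),\qquad F_j=\sum_{t\le\tau}|o_t(j)|,\qquad W=\sum_j\frac{F_j}{c_j}.$$
The definitions, (3) and (S) imply
$$S_j=z_{\tau+1}(j)+\sum_{t\le\tau}o_t(j),\qquad\sum_jS_j=0,\qquad\mathbb E\sum_{t\le\tau}r_t(i)=\frac{2\,\mathbb ES_i}{p_i}.\tag{4}$$

The regret of the episode splits into two terms:
$$\mathbb E\sum_{t\le\tau}\big(g_t(i)-g_t(a_t)\big)=\mathbb E\sum_{t\le\tau}r_t(i)+\mathbb E\sum_{t\le\tau}\big(\langle p,g_t\rangle-g_t(a_t)\big).\tag{5}$$
Lemmas 4.1 and 4.2 bound the first term, and Lemmas 4.3 and 4.4 bound the second. Only Lemma 4.2 uses more about $\tau$ than (S).

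**Lemma 4.1.** *For $\theta\le1$, the distribution $p'$ produced by $\mathrm{Update}(c,j,\theta)$ satisfies*
$$\mathbb E\ln\frac{p_i'}{p_i}\ge\theta\big(\mathbb 1(i=j)-p_j\big)-p_j\theta^2-\frac{N-1}{m^2},$$
*where the expectation is over the rounding.*

*Proof.* Let $v\ge1$ be an integer. On $[2\ln v,2\ln(v+1)]$, the chord of the exponential function exceeds the function by at most
$$\tfrac18\big(2\ln(1+1/v)\big)^2(v+1)^2\le\tfrac12(2\ln2)^2<1.$$
Thus $\mathbb E[(c_a')^2]\le w_a+1$ and $\mathbb E[2\ln c_a']\ge\ln w_a$ for every $a$, including those with $w_a\le1$. The largest weight equals $m^2$ and is not changed by rounding. Jensen's inequality gives
$$\mathbb E\ln p_i'\ge\ln w_i-\ln\Big(\sum_aw_a+N-1\Big)\ge\ln\frac{w_i}{\sum_aw_a}-\frac{N-1}{m^2}.$$
The first term on the right equals $\ln p_i+\theta\mathbb 1(i=j)-\ln(1+p_j(e^\theta-1))$. The claim follows from $e^\theta-1\le\theta+\theta^2$. ∎

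**Lemma 4.2.** *With $H=4N^2m^2/\lambda$, the first term of (5) satisfies*
$$\mathbb E\sum_{t\le\tau}r_t(i)\le H\,\mathbb E\ln\frac{p_i'}{p_i}+2N^2\,\mathbb EW+\frac{2N^3M}{m^2}\,\mathbb E\tau.$$

*Proof.* Let $Y_j=o_\tau(j)+\lambda z_{\tau+1}(j)$. The time $\tau$ is independent of the record, and $\mathbb P(\tau=t)=\lambda\mathbb P(\tau\ge t)$. Hence $\mathbb Eo_\tau(j)=\lambda\mathbb E\sum_{t\le\tau}o_t(j)$ and $\mathbb E|o_\tau(j)|=\lambda\mathbb EF_j$. By (4),
$$\mathbb EY_j=\lambda\,\mathbb ES_j,\qquad\mathbb E|Y_j|\le\lambda(\mathbb EF_j+k_j).\tag{6}$$

Condition on $\omega$, $\tau$ and $J=j$. Since $p_j/c_j^2=1/n\le1/m^2$, Lemma 4.1 shows that the conditional mean of $\ln(p_i'/p_i)$ is at least
$$\frac{n|Y_j|}{2Nm^2c_j}\Big[\frac{\operatorname{sgn}Y_j}{c_j}\big(\mathbb 1(i=j)-p_j\big)-\frac N{m^2}\Big]\ge\frac1{2Nm^2}\Big[Y_j\Big(\frac{\mathbb 1(i=j)}{p_j}-1\Big)-N^2\frac{|Y_j|}{c_j}\Big].$$
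The index $J$ is uniform and independent of $(\omega,\tau)$. Averaging over it, and using (6), $\sum_jS_j=0$ and $k_j/c_j\le1/M$, we get
$$H\,\mathbb E\ln\frac{p_i'}{p_i}\ge\frac{2\,\mathbb ES_i}{p_i}-2N^2\,\mathbb EW-\frac{2N^3}M.$$
Now apply (4) and $\mathbb E\tau=m^2/M^2$. ∎

The next proof is a likelihood-ratio moment argument, as in Rényi differential privacy (Mironov, 2017).

**Lemma 4.3.** *Under (S), every action $j$ satisfies $\mathbb EF_j\le3\,\mathbb E_jF_j+m^{-2}$.*

*Proof.* Fix an action $j'$. Let $\Lambda_t=\prod_{s\le t}(1+\zeta_s)$ be the likelihood ratio of the first $t$ entries of the record under $I=j'$ relative to $I=j$. Write $\pi^{j'}$ and $\pi^j$ for the mixed actions that these two values of $I$ prescribe after the same past.

The variable $b_t$ has the same law in both cases. By (2), $\zeta_t=0$ when $x_t=1$. When $(a_t,x_t)=(a,0)$,
$$\zeta_t=\frac{\pi^{j'}_a-\pi_a^j}{\pi_a^j-p_ag_t(a)/2}.$$
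Equations (1) and (2) imply
$$|\zeta_t|\le\frac2{3\ell},\qquad\mathbb E_j[\zeta_t\mid\text{past}]=0,\qquad\mathbb E_j[\zeta_t^2\mid\text{past}]\le\frac83\sum_a\frac{(\pi_a^{j'}-\pi_a^j)^2}{p_a}\le\frac{32A^2}{3m^2}.$$
Since $(\ell+1)|\zeta_t|\le1$, we have $(1+\zeta_t)^{\ell+1}\le1+(\ell+1)\zeta_t+(\ell+1)^2\zeta_t^2$. Since $(\ell+1)^2\le\frac32\ell^2$, the conditional mean of the right side is at most $1+16A^2\ell^2/m^2=1+\lambda/4$. It follows that $\mathbb E_j\Lambda_t^{\ell+1}\le(1+\lambda/4)^t$.

Given the seed, $F_j$ is a function of the first $\bar\tau$ entries of the record, and $F_j\le\bar\tau$. Using $\Lambda\le e+e^{-\ell}\Lambda^{\ell+1}$ and (S),
$$\mathbb E_{j'}F_j=\mathbb E_j[F_j\Lambda_{\bar\tau}]\le e\,\mathbb E_jF_j+e^{-\ell}\,\mathbb E\big[\bar\tau(1+\lambda/4)^{\bar\tau}\big]\le3\,\mathbb E_jF_j+\frac2{\lambda m^4}.$$
The last term is at most $m^{-2}$. Averaging over $j'$ completes the proof. ∎

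**Lemma 4.4.** *Under (S), the second term of (5) satisfies*
$$\mathbb E\sum_{t\le\tau}\big(\langle p,g_t\rangle-g_t(a_t)\big)\le-\frac A{3N}\,\mathbb EW+\frac{2AM}{m^2}\,\mathbb E\tau.$$

*Proof.* Each counter performs projected gradient ascent (Zinkevich, 2003). It satisfies
$$z_t(j)u_t(j)\ge\tfrac12\big(z_{t+1}(j)^2-z_t(j)^2\big)-\tfrac12|u_t(j)|+k_j|o_t(j)|.$$
Without an overflow this is an equality, because $u_t(j)\in\{-1,0,1\}$. With an overflow, $z_{t+1}(j)=z_t(j)=k_ju_t(j)$ and the left side equals $k_j$. Summing over $t$ and using (3) gives
$$\mathbb E_j\sum_{t\le\tau}z_t(j)u_t(j)\ge k_j\,\mathbb E_jF_j-\tfrac12p_j\,\mathbb E_j\tau.$$

When $I=j$, the conditional mean of $g_t(a_t)-\langle p,g_t\rangle$ is $\frac{AM}nz_t(j)r_t(j)$. By (3), this is also the conditional mean of $\frac{2AM}{c_j^2}z_t(j)u_t(j)$. If $c_j\ge M$, then $2Mk_j\ge c_j$. Averaging over $I$ therefore yields
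$$\mathbb E\sum_{t\le\tau}\big(g_t(a_t)-\langle p,g_t\rangle\big)\ge\frac AN\sum_{j:\,c_j\ge M}\frac{\mathbb E_jF_j}{c_j}-\frac{AM}{m^2}\,\mathbb E\tau.\tag{7}$$

If $c_j<M$, then (3) gives $\mathbb EF_j/c_j\le p_j\mathbb E\tau/c_j\le M\mathbb E\tau/m^2$. Applying Lemma 4.3 to the other actions, and using $\tau\ge1$, we obtain
$$\mathbb EW\le3\sum_{j:\,c_j\ge M}\frac{\mathbb E_jF_j}{c_j}+\frac{NM}{m^2}\,\mathbb E\tau.$$
Substituting this into (7) proves the lemma. ∎

For $A=6N^3$, the terms in $\mathbb EW$ from Lemmas 4.2 and 4.4 cancel. Thus (5) gives
$$\mathbb E\sum_{t\le\tau}\big(g_t(i)-g_t(a_t)\big)\le\epsilon\,\mathbb E\tau+H\,\mathbb E\ln\frac{p_i'}{p_i}\tag{8}$$
with $\epsilon=3AM/m^2=\epsilon_m\le1$.

Inequality (8) is an average-reward Bellman inequality. Its bias function $-H\ln p_i$ is bounded and does not depend on the opponent. We sum it along the trajectory, as Jafarnia-Jahromi et al. (2024) do for history-dependent opponents in stochastic games.

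Whether an episode starts by time $T$ is known before it starts, so we may sum (8) over all such episodes. The logarithms telescope to at most $\ln N$. The last episode runs beyond $T$ for at most $1/\lambda$ rounds in expectation. Hence
$$R_T\le\epsilon T+H\ln N+\frac{1+\epsilon}\lambda.\tag{9}$$
Since $H=4N^2m^4/M^2$, the last two terms add up to at most $m^4$.

For the almost-sure claim, subtract $\epsilon\tau+H\ln(p_i'/p_i)$ from the realized regret of each episode against action $i$. By (8), the resulting variables have nonpositive conditional means. Their conditional second moments are uniformly bounded. The martingale strong law shows that the limit superior of their averages is at most zero. The logarithms again telescope, and the length of the $k$th episode is $o(k)$ almost surely. Taking the maximum over the finitely many $i$ finishes the proof. ∎

*Remark 4.1.* The two secret actions are hidden to different degrees. The opponent may learn a little about $I$, because a constant-factor loss in Lemma 4.3 is absorbed by $A$. The estimate in Lemma 4.2 cannot tolerate such a loss. This is why it uses an index $J$ that has no effect on play within the episode.

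### 4.2 Proof of Theorem 3.2

We may assume $\sqrt N\epsilon<e^{-15}$, since otherwise the claim is trivial. Put
$$d=N-1,\qquad\alpha=(\epsilon/\sqrt N)^{1/2}\le\tfrac14,\qquad\nu=\Big\lceil\frac1{16\alpha^2}\Big\rceil\le\frac1{8\alpha^2}\le T.$$
We use an opponent who forces the learner to stay near a random target while revealing the target only slowly.

Draw $q$ uniformly from $\Delta_N$. Let $\bar p_t$ be the conditional distribution of $a_t$ given $(q,h_t)$. It can be computed from $h_t$ and the learner's rules alone, because the opponent's probabilities cancel in Bayes' rule. Let $\sigma_t(j)=\operatorname{sgn}(q_j-\bar p_t(j))$. The opponent draws the gains independently with
$$g_t(j)\sim\mathrm{Bernoulli}\Big(\tfrac12+\alpha\big(\sigma_t(j)-\langle q,\sigma_t\rangle\big)\Big).$$
Given $(q,h_t)$, the mean of $\langle q,g_t\rangle$ is $\frac12$, and the mean of $g_t(a_t)$ is $\frac12-\alpha\|q-\bar p_t\|_1$. Applying the regret bound for each $q$ gives
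$$\sum_{t\le T}\mathbb E\|q-\bar p_t\|_1\le\epsilon T/\alpha.\tag{10}$$

Disjoint windows of $\nu$ consecutive rounds cover at least half of the horizon. So in some window, starting at a time $t_0$, the summands of (10) have average at most $2\epsilon/\alpha$. Let $\hat p$ be the empirical distribution of the actions in this window. The vectors $\mathbf e_{a_t}-\bar p_t$ are martingale differences with expected squared Euclidean norm at most one. Hence
$$\mathbb E\|q-\hat p\|_1\le\frac{2\epsilon}\alpha+\sqrt{\frac N\nu}\le6(\sqrt N\epsilon)^{1/2}.\tag{11}$$
We bound the mutual information $\mathrm{MI}(q;\hat p)$ from both sides.

**Lemma 4.5.** *If a random vector $\tilde p$ satisfies $\mathbb E\|q-\tilde p\|_1\le\delta$, then $\mathrm{MI}(q;\tilde p)\ge-d\ln(2e\delta)$.*

*Proof.* The first $d$ coordinates of $q$ have differential entropy $-\ln d!\ge-d\ln d$. Their conditional entropy given $\tilde p$ is at most the entropy of the corresponding coordinates of $q-\tilde p$. The latter is at most $d\ln(2e\delta/d)$, because a product of Laplace distributions maximizes entropy under a bound on the expected $\ell_1$ norm. ∎

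**Lemma 4.6.** *$\mathrm{MI}(q;\hat p)\le\ln K+2N$.*

*Proof.* Let $Z$ consist of $s_{t_0}$ and all pairs $(a_t,g_t)$ in the window. Let $P_0$ be the law of $Z$ when $s_{t_0}$ is uniform on $[K]$ and the gains are independent fair bits. Then
$$\mathrm{MI}(q;\hat p)\le\mathrm{MI}(q,h_{t_0};Z)\le\mathbb E\,\mathrm{KL}\big(P_{Z\mid q,h_{t_0}}\,\|\,P_0\big).$$
Under both laws, the probability of $Z$ is a product of three factors. The first is the probability of the initial state, and the second is the product of the opponent's probabilities. The third sums the product of the learner's action and transition probabilities over its unobserved states. This third factor is the same under both laws, so the likelihood ratio is
$$K\,\mathbb P(s_{t_0}\mid q,h_{t_0})\prod_{t=t_0}^{t_0+\nu-1}2^N\,\mathbb P(g_t\mid q,h_t).$$
A Bernoulli variable with mean within $2\alpha$ of $\frac12$ has divergence at most $16\alpha^2$ from a fair bit. The expected log-ratio is therefore at most $\ln K+16\nu N\alpha^2\le\ln K+2N$. ∎

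Combining (11) with both lemmas, and using $2N\le4d$, gives
$$\ln K\ge d\Big(\tfrac12\ln\frac1{\sqrt N\epsilon}-\ln(12e)-4\Big)\ge\frac d2\Big(\ln\frac1{\sqrt N\epsilon}-15\Big).\qquad∎$$

*Remark 4.2.* If the state is visible, then $\bar p_t$ takes at most $K$ values. Taking $\alpha=\frac14$ in (10), some round has $\mathbb E\|q-\bar p_t\|_1\le4\epsilon$. Lemma 4.5 then gives $K\ge(8e\epsilon)^{-(N-1)}$.

*Remark 4.3.* For each $q$, the opponent above plays an unobserved column $\sigma_t$ of a fixed zero-sum game with Bernoulli payoffs and value $\frac12$. So Theorem 3.2 also applies to the weaker goal of earning the value of an unknown game up to $\epsilon$ per round.

### 4.3 Proof of Theorem 3.3

To allow a larger learning rate, we end an episode early when some accumulated signal becomes large. The learner cannot afford to track all $N$ signals, so it watches a secret linear sketch of them, in the manner of Alon et al. (1999).

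Let
$$m=\lceil T^{1/4}\rceil,\qquad A=24N^4\ell,\qquad L=\lfloor1/\lambda\rfloor,\qquad\eta=\frac1{Nm^2\ell}.$$
The condition $m\ge2M$ holds for large $T$. Say that a matrix $G\in[L]^{3\times N}$ *misses* a vector $v$ if $\|Gv\|_\infty<NLm$. The next lemma uses the sampling argument of Newman (1991).

**Lemma 4.7.** *There is a list $\mathcal G$ of $m^8$ such matrices with the following property. Every nonzero $v\in\mathbb Z^N$ with $\|v\|_\infty\le mL$ is missed by at most a fraction $(3Nm/\|v\|_\infty)^3+L^{-2}$ of $\mathcal G$.*

*Proof.* Let $G$ be uniformly random. In one row, fix all entries except the one that multiplies a coordinate of $v$ of largest absolute value. A miss confines this entry to at most $2NLm/\|v\|_\infty+1\le3NLm/\|v\|_\infty$ of its $L$ values. The three rows are independent, so $G$ misses $v$ with probability at most $(3Nm/\|v\|_\infty)^3$.

Now draw $m^8$ independent matrices. By Hoeffding's inequality, the claim fails for a given $v$ with probability at most $\exp(-2m^8/L^4)\le\exp(-2M^8)$. There are at most $m^{4N}\le e^{N\ell}$ vectors $v$, so a union bound completes the proof. ∎

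The modified learner performs steps 1–3 of Algorithm 1, but does not need $z(J)$. At the start of each episode it also draws $G$ uniformly from $\mathcal G$. Define
$$U_t=\sum_{s\le t}u_s,\qquad X_t=\max_j\frac{|U_t(j)|}{c_j},\qquad v_t(j)=\Big\lfloor\frac m{c_j}\Big\rfloor U_t(j).$$
Then $X_t\le t$ and $mX_t/2\le\|v_t\|_\infty\le mX_t$.

Step 4 is replaced as follows. The episode ends at the first round $\tau$ in which $G$ does not miss $v_\tau$, or at round $L$ if that comes first. The learner then applies $\mathrm{Update}(c,J,\min\{\theta_J,1\})$, where $\theta_j=\eta S_j/p_j$ and $S_j=U_\tau(j)$.

The state consists of $c$, $I$, $J$, $z(I)$, $U_t(J)$, the round within the episode, the index of $G$, and $Gv_t$. All of these can be updated from $u_t$. The number of states is at most
$$N^3m^{N-1}\cdot\frac{3m}M\cdot3L\cdot L\cdot m^8\cdot(2NLm)^3\le m^{N+21}.$$
Property (S) holds with seed $G$ and $\bar\tau=L$. So (4) and Lemma 4.4 still apply, and only Lemma 4.2 must be replaced.

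**Lemma 4.8.** *With $H=2N/\eta$, the modified learner satisfies*
$$\mathbb E\sum_{t\le\tau}r_t(i)\le H\,\mathbb E\ln\frac{p_i'}{p_i}+8N^3\ell\,(\mathbb EW+\lambda\,\mathbb E\tau).$$

*Proof.* We have $\sum_jp_j\min\{\theta_j,1\}\le\eta\sum_jS_j=0$ and $p_j\theta_j^2\le\eta^2Nm^2X_\tau^2$. Apply Lemma 4.1, average over the independent index $J$, and use (4). This gives
$$\mathbb E\sum_{t\le\tau}r_t(i)\le H\,\mathbb E\ln\frac{p_i'}{p_i}+\frac2\eta\,\mathbb E(\theta_i-1)_++\frac{2N}\ell\,\mathbb EX_\tau^2+2N^3\ell.\tag{12}$$

For the second term on the right, let $\gamma=1/(Nm^2p_i)\le1$, so that $\ell\theta_i=\gamma S_i$. By (3),
$$\mathbb Ee^{\ell\theta_i}\le\mathbb E\exp\Big(\gamma\sum_{t\le L}|u_t(i)|\Big)\le(1+2\gamma p_i)^L\le e.$$
Since $(\theta-1)_+\le e^{\ell(\theta-1)}/(e\ell)$, that term is at most $2N/m^2\le1$.

For the third term, fix $y>0$. If $X_{\tau-1}\ge y$, then $G$ missed $v_t$ at the first time $t\le L$ with $X_t\ge y$. That vector is determined by the record, which is independent of $G$. Lemma 4.7 gives
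$$\mathbb P(X_{\tau-1}\ge y)\le\min\{1,(6N/y)^3\}+L^{-2}.$$
Multiplying by $2y$ and integrating over $(0,L]$ yields $\mathbb EX_{\tau-1}^2\le108N^2+1$. Since $X_\tau\le X_{\tau-1}+1$, we get $\mathbb EX_\tau^2\le121N^2$. As $\ell\ge16$, the last three terms of (12) add up to at most $4N^3\ell$.

It remains to show that $1\le2W+2\lambda\tau$. If $\tau=L$, then $2\lambda\tau\ge1$. Otherwise $NLm\le\|Gv_\tau\|_\infty\le NLmX_\tau$, so $|S_j|\ge c_j$ for some $j$. By (4), $F_j\ge c_j-k_j\ge c_j/2$, and hence $2W\ge1$. ∎

With $A=24N^4\ell$, the terms in $\mathbb EW$ from Lemmas 4.4 and 4.8 cancel. Since $2AM/m^2\le\lambda$, inequality (8) holds with
$$\epsilon=9N^3\ell\lambda=O(N^{11}\ell^5/m^2),\qquad H=2N^2m^2\ell.$$
Episodes last at most $1/\lambda$ rounds, so (9) holds as well. Substituting $m=\lceil T^{1/4}\rceil$ gives $R_T=O(N^{11}\sqrt T\ln^5T)$. ∎

## 5 CONCLUSIONS

Against an adaptive opponent, the number of states needed for average regret $\epsilon$ has an exponent between $(N-1)/2$ and $(N+1)/2$, compared with $N-1$ for deterministic updates. This determines the optimal number of memory bits to first order when there are many actions and the regret is small. The same factor of two appears at regret $\widetilde O(\sqrt T)$. Both upper bounds need only bandit feedback.

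Our bounds leave an additive gap of one in the exponent of $1/\epsilon$, and a larger constant gap in the exponent of $T$. We have not optimized the polynomial factors in $N$. Reducing them is needed to find the leading constant when $\epsilon$ is only polynomially small in $N$.
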